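# Sybil-Proof Mechanism Design for LLM Fine-tuning: Open Models and Gated Access

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that fine-tunes one language model for several groups can elicit their reward models and sizes with VCG-type payments, provided that each group holds a single account. We ask what is achievable when accounts are free and a group may hold any number of them. The answer depends on whether the provider can withhold responses. First, if the model is open to everyone, we characterize all Sybil-proof mechanisms up to ties. They charge nothing, are sums of unanimity votes, and never raise the probability of a response above twice a fixed baseline. Second, if access is gated, we construct a mechanism that is exactly Sybil-proof, needs one KL-regularized training run, and loses vanishing welfare per group. Third, we prove a matching lower bound. With $n$ groups, $m$ responses and $D=\min\{n,\ln m\}$, the optimal worst-case welfare loss is $\Theta\big(\sqrt{nD/\ln(2n/D)}\big)$ under gated access, whereas an open model loses at least $(1-2/m)n$. The results apply to any public decision among finitely many outcomes with bounded, otherwise unrestricted, quasi-linear values.

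## 1 Introduction

Reinforcement learning from human feedback (RLHF) can tune one large language model (LLM) to the reward models of several groups. Sun et al. [1] model such a service as the *RLHF Game*, in which each group privately knows its reward model and its size. They show that regularized welfare maximization invites misreporting, and that an affine maximizer payment makes it a dominant strategy to report both truthfully.

However, a provider that cannot verify the size of a group is poorly placed to verify that two accounts belong to different groups. A group of size $w$ can register as $w$ groups of size one. Under KL regularization this leaves the trained model unchanged and lowers the group's bill. Further accounts then buy further influence cheaply. We call a mechanism *Sybil-proof* if one truthful account is always a best response.

The best-known result on Sybil-proof collective choice is negative [6], but it concerns rankings and allows no money. The RLHF Game has cardinal rewards, randomized outputs and payments, and any of these might help. *We show that together they do not suffice. What makes the difference is the provider's ability to withhold an occasional response.* Our contributions are as follows.

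1. *We characterize Sybil-proof mechanisms for open models (Theorem 4.2).* Payments must vanish, and the training rule is a sum of unanimity votes. No such rule can amplify a response by more than the factor two of best-of-two sampling.
2. *We construct an exactly Sybil-proof mechanism for gated models (Theorem 4.5).* It combines KL-regularized training, an externality payment, and a small random price per response. Its incentive guarantee needs no identity check, no cost of opening accounts and no prior.
3. *We determine the optimal welfare loss up to constant factors (Theorem 4.6).* The lower bound covers all randomized mechanisms that run no deficit, including those that pay rebates.

**Related Work.** Incentives in LLM aggregation have been studied with one identity per participant [1–4]. False-name manipulation was introduced for auctions by Yokoo et al. [5]. The closest predecessor of Theorem 4.2 is due to Conitzer [6]. He shows that a neutral, ordinal, money-free rule that resists false names and abstention is a mixture of a uniform lottery and a unanimity vote on a random pair. We remove all three restrictions. Deterministic ordinal rules are studied in [8], and Sybil attacks on concave token voting in [11]. Wagman and Conitzer [7] obtain responsive rules for few alternatives by assuming that extra votes are costly. With money, Pan et al. [9] treat a private good and Mazorra [10] treats cost sharing for one excludable good, both with one-dimensional types. We know of no earlier Sybil-proof mechanism with free identities and vanishing per-agent loss for general public decisions.

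Our training rule is an exponential mechanism [12], whose VCG-type payments appear in [13] and [1]. Nissim et al. [14] combine the exponential mechanism with a small restriction on agents' options to turn approximate truthfulness into exact truthfulness. Our construction follows a related principle, but it must deter arbitrarily many accounts, whose joint influence is not small. Exclusion is used for a different purpose, interdependent values, in [15].

**Paper Organization.** Sections 2 and 3 set up the model. Section 4 states the results and explains the ideas, and Section 5 concludes. Full proofs are in Appendices A–C.

## 2 Preliminaries

**Large Language Models.** As in [1], we fix a prompt and identify a model with a distribution $\pi\in\Delta(X)$ on a finite set $X$ of $m\ge2$ responses. The initial model $\pi_{\rm init}$ has full support. We use the Gibbs variational principle: for $\pi^0$ of full support,

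$$\max_{\pi}\ \{\mathbb E_\pi f-\mathrm{KL}(\pi\|\pi^0)\}=\ln \mathbb E_{\pi^0}e^{f},\qquad\text{attained at }\pi\propto\pi^0e^f. \tag{1}$$

**Reward Modeling.** A group of size $w\le\bar w$ with normalized reward model $\mathrm{rm}$ values response $x$ at $w\cdot\mathrm{rm}(x)$. We measure money in units of the public bound $\bar w$ and call $v=w\cdot\mathrm{rm}/\bar w$ the group's *type*. The type space is $[0,1]^X$. Scalar functions act on types coordinatewise, and $z_+=\max\{z,0\}$.

## 3 Formulation of the RLHF Game with Free Accounts

A *profile* $S$ is a finite multiset of reported types, one per account, and $S+T$ denotes multiset union. A *mechanism* specifies three things for every profile:

- a trained model $\pi(S)\in\Delta(X)$;
- for each account $i$, a vector $0\le q_i\le\pi(S)$, where $q_i(x)$ is the probability that $x$ is generated and delivered to $i$;
- for each account $i$, an expected payment $p_i\in\mathbb R$.

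Throughout, mechanisms are Borel measurable, treat accounts symmetrically, and run no deficit: $\sum_ip_i\ge0$. We write $q(t;S)$ and $p(t;S)$ for the delivery vector and payment of an account that reports $t$ when the others report $S$.

Suppose that a group of type $v$ submits a multiset $T$ of reports, possibly empty, against $S$. If the model is **open**, for example because its weights are published, then everyone can use it and $q_i=\pi$. The group's utility is

$$u(v,T;S)=\langle v,\pi(S+T)\rangle-\sum_{j\in T}p_j .$$

If the model is **gated**, the provider draws one response $x\sim\pi$ and one uniform $\xi\in[0,1]$. It delivers $x$ to the accounts with $\xi\le q_i(x)/\pi(x)$. A group enjoys the response if any of its accounts receives it, so

$$u(v,T;S)=\Big\langle v,\max_{j\in T}q_j\Big\rangle-\sum_{j\in T}p_j ,$$

where the maximum is coordinatewise and is zero for $T=\emptyset$. Any other coupling of deliveries would only make multiple accounts more valuable.

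**Definition 3.1.** A mechanism is *Sybil-proof* if $u(v,\{v\};S)\ge u(v,T;S)$ for all $v$, $S$ and $T$.

The case $|T|=1$ is dominant-strategy incentive compatibility (DSIC), and the case $T=\emptyset$ is individual rationality (IR).

**Definition 3.2.** The *welfare loss* on a truthful profile $S=(v_1,\dots,v_n)$ is

$$\mathrm{Loss}(S)=\max_{x}\sum_iv_i(x)-\sum_i\langle v_i,q_i\rangle .$$

Thus withheld responses count against the mechanism.

**Remark on the type space.** Theorems 4.2 and 4.5 also hold, with the same proofs, for the integer sizes and either reward normalization of [1]. Proposition 4.3 and the lower bound in Theorem 4.6 use zero or arbitrarily small types.

## 4 Incentives with Free Accounts

Consider first the mechanism of [1] with regularizer $\lambda\,\mathrm{KL}$. It trains $\pi\propto\pi_{\rm init}\exp(\sum_iv_i/\lambda)$ and, by (1), charges type $v$ the amount

$$P(v)=\mathbb E_\pi v+\lambda\ln\mathbb E_\pi e^{-v/\lambda}.$$

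Replacing $v$ by $k$ copies of $v/k$ does not change $\pi$. For nonconstant $v$, the map $z\mapsto P(zv)$ is strictly convex and vanishes at zero, so $kP(v/k)<P(v)$ for $k\ge2$. We now show that no other payment rule repairs this.

### 4.1 Necessity of Gating

Let $H=\{\eta\in\mathbb R^X:\sum_x\eta(x)=0\}$ and let $\mathbb S$ be its Euclidean unit sphere. The directions of change that all reports in $S$ strictly favor form the set

$$C(S)=\{\eta\in\mathbb S:\langle v,\eta\rangle>0\text{ for all }v\in S\}.$$

**Definition 4.1 (Consensus Rules).** Let $c\in\Delta(X)$, and let $\mu$ be a finite nonnegative measure on $\mathbb S$ such that $c+\int_A\eta\,d\mu\in\Delta(X)$ for every Borel set $A$. The associated *consensus rule* is

$$\pi^{c,\mu}(S)=c+\int_{C(S)}\eta\,d\mu(\eta).$$

Such a rule fixes a default model and a collection of edits in advance. It applies exactly those edits that every account supports.

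**Theorem 4.2.** *Let the model be open and $m\ge3$.*

1. *Every consensus rule with zero payments is Sybil-proof.*
2. *Every Sybil-proof mechanism has zero payments. Its training rule agrees with some consensus rule $\pi^{c,\mu}$ on every nonempty profile whose reports $v$ all satisfy $\mu(v^\perp)=0$.*
3. *For every Sybil-proof mechanism there is $\bar\pi\in\Delta(X)$ with $\pi(S)\le2\bar\pi$ for all $S$. In particular, for every $n$, some profile of $n$ identical groups has loss at least $(1-2/m)n$.*

The condition in part 2 excludes only ties, and it holds for almost every type. Part 3 has no exceptions. It says that every trained model lies within one bit of KL divergence of a model chosen before any report was seen. The factor two is attained by a unanimity vote on a uniformly random pair of responses.

The proof has two ideas. First, a voluntary account can be charged at most its marginal influence, and duplication drives the total of these charges to zero. Second, consider the convex set of models that remain reachable after some reports have been made. A further report and its opposite split this set into two Minkowski summands. Repeated splitting reduces it to line segments, which are the edits.

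A provider could also deny the model to outsiders while serving every registered account, which is the access model of [1]. This does not avoid linear loss.

**Proposition 4.3.** *If a gated Sybil-proof mechanism always has $q_i=\pi$ and $p_i\ge0$, then some profile of at most $n$ groups has loss at least $(\lfloor n/4\rfloor-1)/5$.*

### 4.2 The Metered Mechanism

We make extra accounts costly by charging for delivered responses. Fix $\delta\in(0,1)$ and put $\gamma=\delta\ln(1/\delta)$. Consider a random price $\theta\ge\delta$ with $\Pr[\theta>z]=\delta/z$ for $z\ge\delta$. A buyer of value $z\in[\delta,1]$ has purchase probability, realized value, expected fee and surplus

$$a(z)=1-\delta/z,\qquad g(z)=z-\delta,\qquad \rho(z)=\delta\ln(z/\delta),\qquad s(z)=g(z)-\rho(z).$$

All four are zero for $z<\delta$. For $z,z'\in[0,1]$,

$$z\,a(z')-\rho(z')\le s(z),\qquad 0\le s(z)\le g(z)\le1,\qquad \gamma\, g(z)\le\rho(z)\le\gamma. \tag{2}$$

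The first inequality is the truthfulness of a posted price. The bound $\rho\ge\gamma g$ follows from the concavity of $\rho$ on $[\delta,1]$.

**Definition 4.4 (Metered Mechanism).** For $\lambda\ge3/\gamma$, train

$$\pi(S)\propto\pi_{\rm init}\exp\Big(\frac1\lambda\sum_{v\in S}g(v)\Big).$$

For an account reporting $t$ against $S$, let $\tilde\pi(t;S)$ be the distribution proportional to $\pi(S)\,e^{s(t)/\lambda}$, and set

$$q(t;S)=a(t)\,\tilde\pi(t;S),\qquad p(t;S)=\mathbb E_{\tilde\pi(t;S)}\,\rho(t)+\lambda\,\mathrm{KL}\big(\tilde\pi(t;S)\,\|\,\pi(S)\big).$$

**Theorem 4.5.** *The metered mechanism is feasible, that is, $q(t;S)\le\pi(S+t)$. It has nonnegative payments and is Sybil-proof. On every profile of $n$ groups,*

$$\sum_i\langle v_i,q_i\rangle-\lambda\,\mathrm{KL}(\pi\|\pi_{\rm init})\ \ge\ \max_{\pi^*}\Big\{\sum_i\mathbb E_{\pi^*}v_i-\lambda\,\mathrm{KL}(\pi^*\|\pi_{\rm init})\Big\}-2n\delta .$$

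If two accounts of one group promote the same response, the group pays twice for something that it enjoys once. The duplicate fee is at least $\gamma$ per unit of reward, while the resulting influence is $O(1/\lambda)$ per unit. If the accounts promote disjoint sets of responses, a convexity argument shows that one account does at least as well.

Training uses $g$, whereas the account's incentives are governed by $s$. Training on $s$ would let the fees distort the choice of response, by up to $n\gamma$ in welfare. The mechanism avoids this by hiding the difference between $g$ and $s$ in the delivery probabilities.

The maximum in Theorem 4.5 is the objective of [1]. Suppose that regularization is fixed per group, so that $\lambda=\beta n$. For large $n$ we may take $\delta=6/(\lambda\ln\lambda)$. The *total* shortfall is then at most $12/(\beta\ln(\beta n))$, which tends to zero.

### 4.3 Optimal Welfare Loss

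Let $R(n,m)$ be the infimum of $\sup_{|S|\le n}\mathrm{Loss}(S)$ over all gated Sybil-proof mechanisms.

**Theorem 4.6.** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $m\ge2$,*

$$R(n,m)=\Theta\left(\sqrt{\frac{nD}{\ln(2n/D)}}\right),\qquad D=\min\{n,\ln m\},$$

*with absolute implied constants. The metered mechanism attains this rate.*

For the lower bound, we use a random population whose stakes are spread over many scales. A mechanism with small loss can rarely withhold responses at any scale, so it collects little in usage fees. When one side wins clearly, it also collects little for influence. A group on the losing side can therefore reverse the decision cheaply, using accounts that look like a genuine population.

### 4.4 Efficient Implementation of the Mechanism

Only the final model $\pi$ has to be trained. For account $i$ we have $\tilde\pi_i=\pi e^{-\rho(v_i)/\lambda}/\mathbb E_\pi e^{-\rho(v_i)/\lambda}$. A sampled response $x$ is therefore delivered with probability

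$$a(v_i(x))\,e^{-\rho(v_i(x))/\lambda}\big/\,\mathbb E_\pi e^{-\rho(v_i)/\lambda},$$

and the payment is $\mathbb E_{\tilde\pi_i}g(v_i)+\lambda\ln\mathbb E_{\tilde\pi_i}e^{-s(v_i)/\lambda}$. Both are determined by expectations of bounded functions under $\pi$, so no leave-one-out model is needed.

## 5 Conclusion and Future Work

With free accounts, an open model can respond only to unanimous requests, and payments cannot change this. A gated model can aggregate preferences almost efficiently, and Theorem 4.6 gives the optimal rate.

Three questions remain. Our incentive guarantee holds for any number of accounts, but the optimal $\delta$ depends on $n$, and we do not know whether one mechanism attains the rate for all $n$ at once. It would also be useful to treat collusion between distinct groups, and to require that revenue cover the cost of training.

## Limitation

The exact guarantees assume exact training and exact expectations. The gated model assumes one shared response per prompt and no resale between groups. The constants in the lower bound are large and have not been optimized. We report no experiments.

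## A Omitted Proofs in Section 4.1

Until the end of the proof of Theorem 4.2, the model is open and $m\ge3$.

**Lemma A.1.** *A Sybil-proof mechanism has zero payments.*

*Proof.* Fix $S$ and $v$. When $k$ copies of $v$ are added to $S$, let $y_k$ be the value to $v$ of the trained model and let $p_k$ be the payment of each copy. A genuine group may abstain, so $p_k\le y_k-y_{k-1}$. A single group may submit all $k$ copies, so $y_k-kp_k\le y_1-p_1$.

Put $z_k=y_k-y_1+p_1$. For $k\ge2$ we obtain $z_k\le kp_k\le k(z_k-z_{k-1})$, that is, $z_{k-1}/(k-1)\le z_k/k$. Since $(z_k)$ is bounded, $p_1=z_1\le\lim_k z_k/k=0$. Thus no account ever pays a positive amount. As there is no deficit, all payments vanish. ∎

A replication argument for a private good appears in [9].

Now fix a Sybil-proof mechanism. The *direction* of a nonconstant type is its normalized projection onto $H$. Fix a continuous map assigning to each $e\in\mathbb S$ a type $t(e)$ of direction $e$, for example $t(e)=(\mathbf 1+e)/2$. Such a map also exists under either normalization of [1].

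A group can add reports to its truthful one, so

$$\langle v,\pi(S)\rangle\ge\langle v,\pi(S+T)\rangle\qquad\text{for all }v\in S\text{ and all }T. \tag{3}$$

Take a profile $S_0$ whose directions positively span $H$, and put $c=\pi(S_0)$. By (3), $\pi(S_0+T)=c$ for all $T$. Define

$$\mathcal M(S)=\overline{\mathrm{conv}}\{\pi(S+T)-c:\ T\text{ a profile}\}\subseteq H,\qquad h_S(e)=\max_{z\in\mathcal M(S)}\langle e,z\rangle\quad(e\in H).$$

These sets have three properties.

- **(M1)** $0\in\mathcal M(S+T)\subseteq\mathcal M(S)$.
- **(M2)** $\pi(S+v)-c$ maximizes $\langle v,\cdot\rangle$ over $\mathcal M(S)$.
- **(M3)** If $v\in S$, then $\langle v,\cdot\rangle\ge0$ on $\mathcal M(S)$.

Property (M2) is Sybil-proofness. Adding $S_0$ to a profile gives $0\in\mathcal M(\cdot)$ and, by (3), gives (M3).

**Lemma A.2 (Splitting).** *Let $v,v'$ have directions $\zeta,-\zeta$, and let $h_S$ be differentiable at $\pm\zeta$. Then $h_S=h_{S+v}+h_{S+v'}$.*

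*Proof.* It suffices to prove the identity on each plane $E\subseteq H$ containing $\zeta$. Write $e_\alpha$ for the unit vector of $E$ at angle $\alpha$, and $e'_\alpha$ for its derivative. Let $y(\alpha,\beta)$ be the orthogonal projection onto $E$ of $\pi(S+t(e_\alpha)+t(e_\beta))-c$. This function is bounded, measurable, symmetric and $2\pi$-periodic in each variable. By (M2),

$$\langle e_\alpha,y(\alpha,\beta)\rangle=h_{S+t(e_\beta)}(e_\alpha). \tag{4}$$

**Step 1: separation of variables.** This is a nonsmooth version of the mixed-derivative argument for smooth rules in [16]. For fixed $\beta$, (4) is Lipschitz in $\alpha$. By (M2) and the envelope theorem, its derivative is $\langle e'_\alpha,y\rangle$ almost everywhere. Hence $\langle e_\alpha,\partial_\alpha y\rangle=0$ in the sense of distributions, and likewise $\langle e_\beta,\partial_\beta y\rangle=0$.

Differentiating each identity in the other variable shows that $\partial_\alpha\partial_\beta y$ is orthogonal to both $e_\alpha$ and $e_\beta$. These vectors form a basis of $E$ on the convex strip $\Omega=\{0<\beta-\alpha<\pi\}$, so $\partial_\alpha\partial_\beta y=0$ there. Therefore

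$$y(\alpha,\beta)=f_1(\alpha)+f_2(\beta)\qquad\text{a.e. on }\Omega,$$

where $f_1,f_2$ are locally bounded and $\langle e_\alpha,f_i'(\alpha)\rangle=0$ as distributions. The function $A_i(\alpha)=\langle e_\alpha,f_i(\alpha)\rangle$ thus has a locally Lipschitz version, with $A_i'=\langle e'_\alpha,f_i\rangle$.

**Step 2: the two edges of the strip.** By (M3), almost everywhere on $\Omega$,

$$0\le\langle e_\alpha,y\rangle=A_1(\alpha)-A_2(\beta)+O(|e_\alpha+e_\beta|),$$
$$0\le\langle e_\beta,y\rangle=A_2(\beta)-A_1(\alpha)+O(|e_\alpha+e_\beta|),$$

with locally uniform constants. Letting $\beta\uparrow\alpha+\pi$ gives $A_2(\alpha+\pi)=A_1(\alpha)$. This identity and its derivative give

$$f_2(\alpha+\pi)=-f_1(\alpha)\quad\text{a.e.} \tag{5}$$

At the other edge, (4), (M1) and (M2) give

$$h_S(e_\alpha)\ge\langle e_\alpha,y(\alpha,\beta)\rangle\ge\langle e_\alpha,\pi(S+t(e_\beta))-c\rangle\ge h_S(e_\beta)-O(|\alpha-\beta|).$$

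Letting $\beta\downarrow\alpha$ gives $A_1(\alpha)+A_2(\alpha)=h_S(e_\alpha)$.

If $(\alpha,\beta)\in\Omega$, then $(\beta-\pi,\alpha)\in\Omega$ and $y(\alpha,\beta+\pi)=y(\beta-\pi,\alpha)$. By (5), almost everywhere on $\Omega$,

$$y(\alpha,\beta)+y(\alpha,\beta+\pi)=f_1(\alpha)+f_2(\beta)+f_1(\beta-\pi)+f_2(\alpha)=f_1(\alpha)+f_2(\alpha).$$

Taking the inner product with $e_\alpha$ gives

$$h_{S+t(e_\beta)}(e_\alpha)+h_{S+t(-e_\beta)}(e_\alpha)=h_S(e_\alpha). \tag{6}$$

This identity is invariant under $\beta\mapsto\beta+\pi$, so it holds for almost all $(\alpha,\beta)\in\mathbb R^2$.

**Step 3: the given types.** Exchange the names of the angles in (6) and use the continuity of support functions. For almost every $\alpha$, the convex functions $h_{S+t(e_\alpha)}$ and $h_{S+t(-e_\alpha)}$ then sum to $h_S$ on $E$. Their sum is differentiable at $\pm\zeta$, so each restriction to $E$ is too.

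Hence the projection of $\mathcal M(S+t(e_\alpha))$ onto $E$ has unique maximizers in the directions $\pm\zeta$. By (M2), these are the projections of $\pi(S+t(e_\alpha)+v)-c$ and $\pi(S+t(e_\alpha)+v')-c$. By uniqueness and compactness, they are also the limits of $y(\alpha,\beta)$ and $y(\alpha,\beta+\pi)$ as $e_\beta\to\zeta$.

Pass to this limit along angles $\beta$ for which (6) holds. By (4) and (M2), we get $h_{S+v}(e_\alpha)+h_{S+v'}(e_\alpha)=h_S(e_\alpha)$ for almost every $\alpha$. Continuity gives the identity for every $\alpha$. ∎

**Proof of Theorem 4.2.**

**Part 1.** Submitting $T$ against $S$ gives type $v$ the utility $\langle v,c\rangle+\int_{C(S)\cap C(T)}\langle v,\eta\rangle\,d\mu$. The choice $T=\{v\}$ keeps exactly the positive part of the integrand, so it is optimal.

**Part 2.** Payments vanish by Lemma A.1. Call $\zeta\in\mathbb S$ *regular* if $h_\emptyset$ is differentiable at $\pm\zeta$. Almost every direction is regular. Call a profile regular if all its reports have regular directions.

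If $h_\emptyset-h_S$ is convex, then $h_S$ is differentiable at regular directions. Lemma A.2 then shows that $h_\emptyset-h_{S+v}$ is convex for every $v$ of regular direction. By induction, Lemma A.2 applies to every regular profile and every regular direction.

*Construction of $\mu$.* Choose a dense sequence $\zeta_1,\zeta_2,\dots$ of regular directions. For $b\in\{\pm1\}^k$, let $S_b=(t(b_l\zeta_l))_{l\le k}$. Repeated splitting gives

$$h_S=\sum_bh_{S+S_b}\qquad\text{for every regular }S. \tag{7}$$

By (M3), $\mathcal M(S_b)$ lies in the cone $\Gamma_b=\{\eta\in H:b_l\langle\zeta_l,\eta\rangle\ge0\text{ for }l\le k\}$. The sets $\Gamma_b\cap\mathbb S$ have diameter at most some $\epsilon_k\to0$. Indeed, unit vectors $\eta\ne\eta'$ are strictly separated by any $\zeta_l$ at distance less than $|\eta-\eta'|/2$ from $(\eta-\eta')/|\eta-\eta'|$.

Let $z_b$ be a longest vector of $\mathcal M(S_b)$. Then $\mathcal M(S_b)$ contains the segment $[0,z_b]$ and lies within distance $\epsilon_k|z_b|$ of it. By (7), the Minkowski sum of these segments lies in $\mathcal M(\emptyset)\subseteq\Delta(X)-c$. Hence $\sum_b|z_b(x)|\le1$ for each $x$, and so $\sum_b|z_b|\le m$.

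Let $\mu_k$ place mass $|z_b|$ at $z_b/|z_b|$ for each $z_b\ne0$. Along a subsequence, $\mu_k$ converges weakly to a finite measure $\mu$. By (7),

$$h_\emptyset(e)=\int\langle e,\eta\rangle_+\,d\mu(\eta). \tag{8}$$

It follows that $\int_A\eta\,d\mu\in\mathcal M(\emptyset)$ for every Borel set $A$, so $(c,\mu)$ defines a consensus rule. The one-sided derivatives of (8) at $\zeta$ in the directions $e$ and $-e$ sum to $\int_{\zeta^\perp}|\langle e,\eta\rangle|\,d\mu$. Thus $\zeta$ is regular exactly when $\mu(\zeta^\perp)=0$.

*Identification of the rule.* Let $S$ be regular. Terms of (7) with $z_b=0$ vanish by (M1). Call any other $b$ *clean* if $z_b/|z_b|$ is farther than $\epsilon_k$ from $v^\perp$ for every $v\in S$. For clean $b$, each $\langle v,\cdot\rangle$ with $v\in S$ has a constant strict sign on $\Gamma_b\setminus\{0\}$. There are two cases.

- If some sign is negative, then $\mathcal M(S+S_b)=\{0\}$ by (M3).
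- If all signs are positive, add the reports of $S$ to $S_b$ one at a time. At each step, the opposite report would leave the set $\{0\}$, by (M3). Lemma A.2 therefore gives $h_{S+S_b}=h_{S_b}$.

The total $\mu_k$-mass of the remaining $b$ tends to zero, because the closed set $\bigcup_{v\in S}v^\perp$ is $\mu$-null. Each such $b$ contributes at most $|e||z_b|$ to (7) at $e$. The boundary of $C(S)$ is also $\mu$-null. Passing to the limit gives

$$h_S(e)=\int_{C(S)}\langle e,\eta\rangle_+\,d\mu(\eta).$$

For $v$ of regular direction $\zeta$, (M2) now yields $\pi(S+v)-c=\nabla h_S(\zeta)=\int_{C(S+v)}\eta\,d\mu$. Finally, a constant type satisfies $\mu(v^\perp)=0$ only if $\mu=0$, and in that case $\pi\equiv c$.

**Part 3.** Put $\bar\pi=c+\frac12\int\eta\,d\mu$. By (8), the set $c+\mathcal M(\emptyset)-\bar\pi$ has the even support function $\frac12\int|\langle e,\eta\rangle|\,d\mu$. So $c+\mathcal M(\emptyset)\subseteq\Delta(X)$ is symmetric about $\bar\pi$. It contains every $\pi(S)$, hence also $2\bar\pi-\pi(S)$, which is therefore nonnegative. For the last claim, choose $x$ with $\bar\pi(x)\le1/m$ and let all $n$ types be the indicator of $x$. ∎

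**Proof of Proposition 4.3.** Let $k=\lfloor n/4\rfloor$, which we may assume is at least $2$. Let $R$ be the worst-case loss on at most $n$ groups. Take a nonconstant $e\in\{0,1\}^X$, and let $S$ consist of $k$ copies of $\mathbf 1-e$. The loss on $S+e$ is $(k-1)\langle e,\pi(S+e)\rangle$. So a truthful group of type $e$ has utility at most $R/(k-1)$.

For $2k\le j\le3k$, let $T_j$ consist of $j$ copies of $e$ and $3k-j$ zero reports, and put $y_j=\langle e,\pi(S+T_j)\rangle$. The loss bound gives $1-R/k\le y_j\le1$. Hence $y_j-y_{j-1}\le R/k^2$ for some $j>2k$.

Zero reports pay nothing, by IR and nonnegativity. By DSIC, each copy of $e$ in $T_j$ then pays at most $y_j-y_{j-1}$. Submitting $T_j$ therefore gives type $e$ utility at least $1-4R/k$. Sybil-proofness forces $1\le5R/(k-1)$. Only finitely many profiles were used, so one of them has loss at least $(k-1)/5$. ∎

## B Omitted Proofs in Section 4.2

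**Proof of Theorem 4.5.** Put $K=e^{\gamma/\lambda}$. Since $\gamma\le1/e$, $\lambda\ge3/\gamma$ and $\delta\ln^2(1/\delta)\le1$, we have

$$1/\lambda\le1/8,\qquad K^2\le1.1,\qquad K\le e^\delta .$$

**Feasibility.** The distribution $\tilde\pi(t;S)$ is proportional to $\pi(S+t)e^{-\rho(t)/\lambda}$, and $0\le\rho\le\gamma$. Hence

$$K^{-1}\pi(S+t)\le\tilde\pi(t;S)\le K\pi(S+t). \tag{9}$$

As $a\le1-\delta$, we get $q(t;S)\le(1-\delta)e^\delta\pi(S+t)\le\pi(S+t)$. Both terms of the payment are nonnegative.

**Welfare.** By (9), $\langle v_i,q_i\rangle=\mathbb E_{\tilde\pi_i}g(v_i)\ge\mathbb E_\pi g(v_i)-\delta$. By (1), $\pi$ maximizes $\sum_i\mathbb E_\pi g(v_i)-\lambda\,\mathrm{KL}(\pi\|\pi_{\rm init})$. The stated bound follows from $g(v_i)\ge v_i-\delta$.

**Sybil-proofness.** Fix $v$ and $S$, and write $\pi^0=\pi(S)$ and $\sigma=s(v)/\lambda$. By (1), the truthful utility is $\lambda\ln\mathbb E_{\pi^0}e^\sigma\ge0$. This settles $T=\emptyset$.

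Let $T=(t_1,\dots,t_k)$ give utility $u$. Put $\pi=\pi(S+T)$ and $\sigma_j=s(t_j)/\lambda$. The distribution $\tilde\pi$ of account $j$ is

$$\pi_j=r_j\,\pi^0\exp\Big(\sigma_j+\frac1\lambda\sum_{l\ne j}g(t_l)\Big), \tag{10}$$

where $r_j>0$ is the normalizing constant. Partition $X$ into sets $A_1,\dots,A_k$ such that $q_j=\max_lq_l$ on $A_j$. Measure the overlap between the accounts by

$$W=\frac1\lambda\sum_jg(t_j)\mathbf 1_{A_j^c},\qquad\tau=\mathbb E_\pi W .$$

Define $\phi(z)=z-1+e^{-z}\ge0$ and $G(y)=-\ln(1-y)-y$. On $[0,1)$, the function $G$ is increasing and convex with $G(0)=0$, so it is superadditive. Whenever $\pi'\propto\pi''e^f$ with $f\ge0$,

$$\mathrm{KL}(\pi'\|\pi'')=\mathbb E_{\pi'}f+\ln\mathbb E_{\pi'}e^{-f}=\mathbb E_{\pi'}\phi(f)-G\big(\mathbb E_{\pi'}[1-e^{-f}]\big). \tag{11}$$

With $y_j=\mathbb E_{\pi_j}[1-e^{-\sigma_j}]$, this gives

$$\frac u\lambda=\sum_j\left\{\mathbb E_{\pi_j}\Big[\frac{v\,a(t_j)\mathbf 1_{A_j}-\rho(t_j)}{\lambda}-\phi(\sigma_j)\Big]+G(y_j)\right\}.$$

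By (2), the integrand is at most $\sigma-\phi(\sigma_j)$ on $A_j$ and at most $-\gamma g(t_j)/\lambda$ off $A_j$. Using (9),

$$\frac u\lambda\le\sum_j\mathbb E_{\pi_j}\big[(\sigma-\phi(\sigma_j))\mathbf 1_{A_j}\big]+\sum_jG(y_j)-\frac{\gamma\tau}K. \tag{12}$$

*Step 1: the duplicate fees pay for the overlap.* Set

$$N_j=\mathbb E_{\pi^0}\big[e^{\sigma_j}(\sigma-\phi(\sigma_j))\mathbf 1_{A_j}\big],\qquad B_j=\mathbb E_{\pi^0}\big[(e^{\sigma_j}-1)\mathbf 1_{A_j}\big].$$

On $A_j$, (10) gives $\pi_je^{-W}=r_j\pi^0e^{\sigma_j}$. Replacing $\pi_j$ by $\pi_je^{-W}$ on each $A_j$ removes total mass at most $K\tau$, by (9) and $1-e^{-W}\le W$. Since $\sigma-\phi(\sigma_j)\le1/\lambda$, the first sum in (12) is at most $\sum_jr_jN_j+K\tau/\lambda$.

Next, $r_jB_j=\mathbb E_{\pi_j}[e^{-W}(1-e^{-\sigma_j})\mathbf 1_{A_j}]\le y_j$. The removed mass contributes at most $K\tau/\lambda$ to $\sum_j(y_j-r_jB_j)$. The sets $A_j^c$ contribute at most $\sum_j\mathbb E_{\pi_j}[\sigma_j\mathbf 1_{A_j^c}]\le K\tau$. Thus

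$$\sum_j(y_j-r_jB_j)\le\tfrac98K\tau .$$

Each $y_j$ lies in $[0,1-e^{-1/\lambda}]$, where $G'\le e^{1/\lambda}-1\le1.1/\lambda$. Hence $\sum_jG(y_j)\le\sum_jG(r_jB_j)+1.25K\tau/\lambda$.

Write $\psi_j(r)=rN_j+G(rB_j)$. Substituting into (12),

$$\frac u\lambda\le\sum_j\psi_j(r_j)+\Big(\frac{2.25K}\lambda-\frac\gamma K\Big)\tau\le\sum_j\psi_j(r_j), \tag{13}$$

because $2.25K^2<3\le\gamma\lambda$.

*Step 2: disjoint accounts can be merged.* Let $J=\{j:\psi_j(r_j)>0\}$, and define

$$\hat\sigma=\sum_{j\in J}\sigma_j\mathbf 1_{A_j},\qquad \hat r=\frac1{\mathbb E_{\pi^0}e^{\hat\sigma}}=\frac1{1+\sum_{j\in J}B_j},\qquad\hat\pi=\hat r\,\pi^0e^{\hat\sigma}.$$

The exponent in (10) is everywhere at least $\hat\sigma$, so $r_j\le\hat r$. For $j\in J$, the function $\psi_j$ is convex on $[0,\hat r]$, vanishes at $0$ and is positive at $r_j$. Therefore $\psi_j(r_j)\le\psi_j(\hat r)$.

Using $\sigma\ge0$, $\phi(0)=0$ and the superadditivity of $G$,

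$$\sum_j\psi_j(r_j)\le\sum_{j\in J}\psi_j(\hat r)\le\mathbb E_{\hat\pi}[\sigma-\phi(\hat\sigma)]+G\big(\mathbb E_{\hat\pi}[1-e^{-\hat\sigma}]\big).$$

By (11), the right side equals $\mathbb E_{\hat\pi}\sigma-\mathrm{KL}(\hat\pi\|\pi^0)$. By (1), this is at most $\ln\mathbb E_{\pi^0}e^\sigma$. Together with (13), this shows that $u$ is at most the truthful utility. ∎

## C Omitted Proofs in Section 4.3

We use standard facts about a Poisson process $\Phi$ of finite intensity $\nu$ [19]. The *Mecke formula* states that, for nonnegative or integrable $F$,

$$\mathbb E\sum_{z\in\Phi}F(z,\Phi-z)=\int\mathbb E F(z,\Phi)\,d\nu(z).$$

For bounded $f$, the sum $\sum_{z\in\Phi}f(z)$ has mean $\int f\,d\nu$, variance $\int f^2d\nu$, and logarithmic moment generating function $\int(e^{\theta f}-1)\,d\nu$.

Step 3 below uses Myerson's payment identity [17]. It also uses a variance bound on individual influence, in the spirit of [18].

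**Lemma C.1.** *There is an absolute constant $M_0$ with the following property. Let $M\ge M_0$ be real, let $1\le d\le\log_2m$ be an integer, and let $n\ge18dM\ln M$. Then every gated Sybil-proof mechanism has worst-case loss $R\ge\frac14 10^{-6}\,d\sqrt M$ on profiles of at most $n$ groups.*

*Proof.* Put $r=2(R+1)/d$. For large $M_0$, it suffices to show that $r>10^{-6}\sqrt M$. Suppose otherwise. By IR and the absence of a deficit, $|p_i|\le|S|$ on every profile $S$, so all expectations below are finite.

**Step 1: the population.** Fix a surjection $x\mapsto(x_1,\dots,x_d)$ from $X$ onto $\{0,1\}^d$. For each bit $j$, the *ray* $(j,+)$ consists of the types $x\mapsto zx_j$, and the ray $(j,-)$ of the types $x\mapsto z(1-x_j)$, with stake $z\in(0,1]$. Put

$$k=100\sqrt M,\qquad\nu(z)=\frac M{\max\{z,1/M\}} .$$

Draw independent uniform states $\omega_j\in\{0,1\}$. Given the states, populate the rays by independent Poisson processes, with density $\nu+k$ on $(j,-)$ and density $\nu+2k\omega_j$ on $(j,+)$. Call the resulting profile $S$.

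We have $\int\nu=M(1+\ln M)$, $\int z\nu\le M$ and $\int z^2\nu\le M/2$. For large $M$ and any states, the expected number of groups $\Lambda$ therefore satisfies

$$2dM\ln M\le\Lambda\le3dM\ln M\le n/6,$$

and the expected total stake is at most $3dM$. The loss never exceeds $|S|$, and given the states,

$$\mathbb E\big[|S|\,\mathbf 1_{|S|>n}\big]=\Lambda\Pr[|S|\ge n]\le n(e/6)^n\le1 .$$

Hence $\mathbb E\,\mathrm{Loss}(S)\le R+1$.

Let $N_j$ be the total stake on $(j,+)$ minus that on $(j,-)$, and let $Y^j=\Pr_{\pi(S)}[x_j=1]$. The loss is the sum over $j$ of the nonnegative quantities

$$L_j=(N_j)_+(1-Y^j)+(-N_j)_+Y^j+\sum_{i\text{ on }(j,\pm)}\langle v_i,\pi(S)-q_i\rangle .$$

Fix $j$ with $\mathbb EL_j\le(R+1)/d$, and write $\mathbb E_b$ for expectation given $\omega_j=b$. Then $\mathbb E_bL_j\le r$ for both $b=0$ and $b=1$. Let $v$ be the type $x\mapsto x_j$, and write $Y(S)=\langle v,\pi(S)\rangle$.

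**Step 2: the decision follows the state.** The mean of $N_j$ is $-k/2$ in state $0$ and $k/2$ in state $1$. Its variance is at most $M+k\le2M$. Since $e^y-1-y\le y^2$ for $|y|\le1$,

$$\mathbb E_b\,e^{\theta(N_j-\mathbb E_bN_j)}\le e^{2M\theta^2}\qquad(|\theta|\le1).$$

Taking $\theta=\pm k/(16M)$ shows that a deviation of $k/4$ in a given direction has probability at most $e^{-k^2/(128M)}\le e^{-78}$. The first two terms of $L_j$ therefore give

$$\mathbb E_0Y,\ \ \mathbb E_1[1-Y]\ \le\ e^{-78}+4r/k\ \le\ \varepsilon:=10^{-7}. \tag{14}$$

In particular, $Y$ has variance at most $\varepsilon$ in each state.

**Step 3: one additional account.** For $z\in[0,1]$, define

$$Y_b(z)=\mathbb E_bY(S+zv),\qquad Q_b(z)=\mathbb E_b\langle v,q(zv;S)\rangle,\qquad P_b(z)=\mathbb E_b\,p(zv;S).$$

Put $\ell_b=Y_b-Q_b\in[0,1]$ and $U_b(z)=zQ_b(z)-P_b(z)$. Let $\nu_b=\nu+2kb\ge M$ be the density on the ray $(j,+)$.

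*Withholding is rare.* The Mecke formula, applied to the last term of $L_j$, gives $\int z\,\ell_b\,\nu_b\le r$. Since $z\nu_b(z)\ge M$ for $z\ge1/M$,

$$\int_0^1\ell_b\le\frac{r+1}M. \tag{15}$$

*Influence is small.* For $|f|\le1$, let $Z$ be the sum of $f(z)/\nu_b(z)$ over the groups on $(j,+)$. The Mecke formula gives $\int fY_b=\mathbb E_b[YZ]$. The variable $Z$ has mean $\int f$ and variance at most $1/M$. By Cauchy–Schwarz,

$$\Big|\int_0^1fY_b-\mathbb E_b[Y]\int_0^1f\Big|\le\sqrt{\varepsilon/M}. \tag{16}$$

*Rebates are small.* IR gives $-p(0;S)\ge0$, so $U_b(0)\ge0$. Each group $i$ could report zero, so its truthful utility is at least $-p(0;S-v_i)$. As there is no deficit, these utilities sum to at most the total stake. Given all the states, the Mecke formula thus yields $\Lambda\,\mathbb E[-p(0;S)]\le3dM$. Hence

$$0\le U_b(0)\le2/\ln M. \tag{17}$$

By DSIC, $U_b$ is convex with subgradient $Q_b$, so $U_b(z)=U_b(0)+\int_0^zQ_b$. Combining (14), (17) and (16) with $f=1$,

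$$U_0(1)\le2/\ln M+\varepsilon+\sqrt{\varepsilon/M}. \tag{18}$$

Also $P_1(z)\le zQ_1(z)-\int_0^zQ_1$. Integrate this, then use (15) and (16) with $f(z)=2z-1$, whose integral is zero:

$$\int_0^1P_1\le\int_0^1(2z-1)Q_1(z)\,dz\le\sqrt{\varepsilon/M}+\frac{r+1}M. \tag{19}$$

**Step 4: the attack.** Let an additional group of type $v$ face a population $S$ drawn in state $0$. Its expected truthful utility is $U_0(1)$. Suppose that it instead submits an independent Poisson process $T$ of constant density $2k$ on the ray $(j,+)$. Then $S+T$ has exactly the law of a population in state $1$.

By the Mecke formula for $T$, the expected total payment of these accounts is $2k\int P_1$. When $T\ne\emptyset$, the group's value is at least

$$Y(S+T)-\sum_{i\in T}\langle v,\pi(S+T)-q_i\rangle,$$

and the last sum has expectation $2k\int\ell_1$. Also $\Pr[T=\emptyset]=e^{-2k}$. By (14), (15) and (19), the expected utility of the attack is at least

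$$1-\varepsilon-e^{-2k}-2k\sqrt{\varepsilon/M}-\frac{4k(r+1)}M .$$

Here $2k\sqrt{\varepsilon/M}<0.07$ and $4kr/M\le4\cdot10^{-4}$, so the expression exceeds $0.9$ for large $M$. By (18), the truthful utility is below $0.1$ for large $M$. Sybil-proofness holds for each realization of $(S,T)$, and hence in expectation. This is a contradiction. ∎

**Proof of Theorem 4.6.**

**Upper bound.** Let $\kappa=n/\ln m$. If $\kappa<3$, the claimed rate is $\Theta(n)$, and every mechanism has loss at most $n$.

Otherwise, use the metered mechanism with uniform $\pi_{\rm init}$, $\delta=(\kappa\ln\kappa)^{-1/2}$ and $\lambda=3/\gamma$. Then $\ln(1/\delta)\ge\frac12\ln\kappa$, so $\lambda\le6\sqrt{\kappa/\ln\kappa}$. By Theorem 4.5, the loss on at most $n$ groups is at most

$$2n\delta+\lambda\ln m\le8\sqrt{\frac{n\ln m}{\ln\kappa}} .$$

**Lower bound.** Let $n_0=18M_0\ln M_0$ and $d=\min\{\lfloor\log_2m\rfloor,\lfloor n/n_0\rfloor\}$. For $n\ge n_0$, we have $d\ge1$ and $d=\Theta(D)$. Choose $M\ge M_0$ with $18dM\ln M=n$. Since $M\le n/d$, Lemma C.1 gives

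$$R(n,m)=\Omega\big(d\sqrt M\big)=\Omega\left(\sqrt{\frac{nd}{\ln(n/d)}}\right)=\Omega\left(\sqrt{\frac{nD}{\ln(2n/D)}}\right).\qquad∎$$
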